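# Learning with a Finite Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to decide between two distributions when the learner reads each sample once and keeps only a quantum state of dimension $d$. For a coin of bias $\pm\gamma$, error probability $\delta$ and $d\ge6$, the sample complexity of time-invariant learners is of order $\gamma^{-2}\ln(1/\delta)\,\delta^{-\Theta(1/d)}$. This replaces the Hellman–Cover bound, which was known to fail for quantum memories. For learners with a clock the sample complexity is of order $\gamma^{-2}(\ln(1/\delta)+\ln^2(1/\delta)/d)$ once $d\ge32\log^*(1/\delta)$. We give the corresponding formula, up to universal constants, for every pair of distributions at total variation distance at most $1/2$. The same formula holds for linear recurrent models under squared loss. The lower bounds follow from the behaviour of the squared-loss risk of the memory as a function of the prior.

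## 1 Introduction

The simplest learning problem is to decide which of two known distributions is generating a stream of independent samples. We study how its sample complexity depends on the dimension of the learner's memory.

### 1.1 Motivation

Hellman and Cover (1970) found the smallest limiting error of a time-invariant automaton with $d$ states. Their theorem implies that telling a coin with heads probability $\frac12+\gamma$ from one with $\frac12-\gamma$, with error $\delta$, takes $\Omega(\gamma^{-1}\ln(1/\delta))$ states, however many samples are available.

Aaronson and Drucker (2011) showed that this fails for quantum automata. By slowly rotating a qubit, an automaton of constant dimension can detect an arbitrarily small bias. Their example leaves open what a small quantum memory cannot do. Can it match the sample complexity of an unrestricted learner? If not, what is the tradeoff between dimension, samples and confidence?

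Arguments that cut the stream at one point cannot show that a small memory costs more than a constant factor in samples. Wherever the cut is made, one side contains half of the samples and could decide alone. The losses have to be accumulated along the whole stream.

### 1.2 Novelty and Significance

Write $L=\ln(1/\delta)$. We prove the following.

1. For time-invariant quantum learners, the sample complexity of the coin problem is of order $\gamma^{-2}L\,\delta^{-\Theta(1/d)}$ for all $d\ge6$ (Theorem 6 and Corollary 7). At fixed dimension the optimal error tends to zero with the sample budget, but only polynomially.
2. For quantum learners with a clock, we find the sample complexity of every pair of distributions at total variation distance at most $1/2$ (Theorem 3). The bounds match up to universal constants once $d\ge32\log^*(1/\delta)$, and up to an iterated logarithm for all $d\ge32$.
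3. The second result also holds for real linear recurrences with arbitrary input-dependent transitions and a linear readout. These include weighted automata and tensor trains. No bound on their weights or precision is assumed.

For coins, $\log_2\ln(1/\delta)\pm O(1)$ qubits are therefore necessary and sufficient to match the unrestricted sample complexity up to a constant. This is so with or without a clock, and for every bias $\gamma\le1/4$. We know of no earlier quantitative lower bound of this kind for quantum memories.

### 1.3 Background

Berg, Ordentlich and Shayevitz (2023) survey inference with classical finite memory, and we use their criterion for time-invariant learners. Cover (1969) showed that, given a clock, a constant number of states can drive the error to zero. For one-bit memories and finite Kullback–Leibler divergences, Tay, Tsitsiklis and Win (2008) proved that the error is $\Omega(\exp(-cn^a))$ for every $a>1/2$. Wu, Wang and Deng (2026) bound the error of finite-state Gaussian tests from below. At constant confidence, classical clocked learners for the coin problem need a number of states polynomial in $1/\gamma$ unless they take about $\gamma^{-3}$ samples (Braverman, Garg and Woodruff, 2020; Braverman, Garg and Zamir, 2021).

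For quantum automata, Kindler and O'Donnell (2017) proved the qualitative statement that no fixed automaton separates a fair coin from all biased coins in the limit. Liu, Raz and Zhan (2023) proved lower bounds against quantum memory for problems with very many hypotheses, such as parity learning.

We use four earlier ideas.

- Statistical information (DeGroot, 1962) can be viewed as a curve indexed by the prior and integrated against a weight. This technique is developed by Liese and Vajda (2006) and Reid and Williamson (2011).
- For quantum states, Lemma 1 is a case of the reverse test of Matsumoto (2013). The quantity in it is a trace of the parallel sum of Anderson and Duffin (1969). We give a direct proof that also covers linear learners.
- The rotating qubit in our upper bounds is that of Aaronson and Drucker (2011).
- Amplification by alternating conjunctions and disjunctions is classical (Valiant, 1984; Boppana, 1985).

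### 1.4 Outline

Section 2 defines the learners. Section 3 shows that a memory of dimension $d$ has the risk curve of an experiment with $d$ outcomes, and bounds how far one sample can move that curve. Section 4 treats learners with a clock, and Section 5 treats time-invariant learners. Section 6 gives examples. Two technical lemmas are proved in Appendix A.

### 1.5 Notational Conventions

Throughout, $0<\delta\le1/100$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $x_+=\max(x,0)$ and take $0/0=0$. The $j$-fold iterate of $x\mapsto\max(1,\ln x)$ is $\ln_j$, and $\log^*x$ is the least $j\ge1$ with $\ln_jx=1$.

Priors are indexed by their log-odds: $\pi_u=1/(1+e^{-u})$ and $\bar\pi_u=1-\pi_u$. A qubit *at angle* $\Theta$ is in the state $\cos\Theta\,|0\rangle+\sin\Theta\,|1\rangle$. Measuring it gives $1$ with probability $\sin^2\Theta$.

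## 2 Binary Experiments and Learners

Let $P\ne Q$ have densities $p,q$ with respect to a common measure. Let $V=1-\int\min(p,q)$ be their total variation distance. Let $\chi^2$ be the larger of $\int(p-q)^2/p$ and $\int(p-q)^2/q$, which may be infinite.

### 2.1 Statistical Information for Squared Loss

Give $P$ the label $0$ and the prior probability $\pi_u$, and give $Q$ the label $1$. Under squared loss, the fraction of the prior risk removed by one sample is

$$
\Delta(u):=1-\int\frac{pq}{\pi_up+\bar\pi_uq}=\int\frac{(p-q)^2}{(1+e^u)p+(1+e^{-u})q}. \tag{1}
$$

Put $\Delta_0:=\Delta(0)$, which is within constant factors of the squared Hellinger distance. The two expressions in (1) give

$$
\Delta(u)\le V,\qquad \Delta(u)\le2\Delta_0,\qquad \Delta(u)\le e^{-|u|}\chi^2. \tag{2}
$$

The score $z:=(q-p)/(p+q)$ satisfies

$$
\mathbb E_Qz=-\mathbb E_Pz=\Delta_0,\qquad \mathbb E_Pz^2+\mathbb E_Qz^2=2\Delta_0. \tag{3}
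$$

### 2.2 Quantum and Linear Learners

The samples $X_1,X_2,\dots$ are independent, and are all drawn from $P$ or all drawn from $Q$.

A *quantum learner* of dimension $d$ holds a $d\times d$ density matrix. It starts from a fixed $\Phi_0$ and sets $\Phi_t=\Lambda_{t,X_t}(\Phi_{t-1})$, where each $\Lambda_{t,x}$ is a quantum channel, measurable in $x$. At time $n$ it answers "$Q$" with probability $\operatorname{Tr}(T\Phi_n)$, where $0\preceq T\preceq I$. Its two *errors* are the probabilities of a wrong answer under $P$ and under $Q$. Any classical memory counts towards $d$.

A *linear learner* of dimension $d$ holds a vector $h_t=A_t(X_t)h_{t-1}\in\mathbb R^d$, where the entries of $A_t$ are square integrable under $P$ and $Q$. The first coordinate of $h_0$ is $1$ and the first row of every $A_t(x)$ is $(1,0,\dots,0)$. Thus the other $d-1$ coordinates follow an arbitrary affine recurrence. The prediction is $f=w^\top h_n$, and the errors are $\mathbb E_Pf^2$ and $\mathbb E_Q(1-f)^2$. Some restriction on the readout is necessary, since one real number can hold the log-likelihood ratio.

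Let $n^{\rm qu}$ and $n^{\rm lin}$ be the least $n$ at which a learner of the respective kind and of dimension $d$ has both errors at most $\delta$. These learners have a clock, since their updates may depend on $t$.

A quantum learner is *time-invariant* if $\Lambda_{t,x}=\Lambda_x$ for all $t$. Let $n^{\rm inv}$ be the least $n$ for which some such learner, with a fixed $T$, has both errors at most $\delta$ when measured at any one time $t\ge n$.

We treat quantum and linear learners together. For a quantum learner put $W=I$. For a linear learner put $\Phi_t=h_th_t^\top$ and $\Lambda_{t,x}(\Phi)=A_t(x)\Phi A_t(x)^\top$, and let $W$ be the projection onto the first coordinate. In both cases $\operatorname{Tr}(W\Phi_0)=1$ and the updates are *admissible*: they are linear, preserve positive semidefiniteness, and preserve $\Phi\mapsto\operatorname{Tr}(W\Phi)$.

## 3 Risk Curves of a Memory

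We follow a learner through the two matrices $\rho=\mathbb E_P\Phi_t$ and $\sigma=\mathbb E_Q\Phi_t$. This section attaches a risk curve to such a pair.

### 3.1 A Representation with $d$ Outcomes

Let $\rho,\sigma\succeq0$ satisfy $\operatorname{Tr}(W\rho)=\operatorname{Tr}(W\sigma)=1$. For $\Phi\succeq0$ define the seminorm $\|Z\|_\Phi=\operatorname{Tr}(Z^*\Phi Z)^{1/2}$ on $d\times d$ matrices. The *risk curve* of $(\rho,\sigma)$ is

$$
R(u):=\inf_Z\left\{\frac{\|Z\|_\rho^2}{\bar\pi_u}+\frac{\|W-Z\|_\sigma^2}{\pi_u}\right\}.
$$

If a learner has both errors at most $\delta$ at some time, then its curve at that time satisfies

$$
R(u)\le\frac{\delta}{\pi_u\bar\pi_u}\le4\delta e^{|u|}. \tag{4}
$$

To see this for a linear learner, take $Z=we_1^\top$. For a quantum learner, take $Z=T$ and use $T^2\preceq T$ and $(I-T)^2\preceq I-T$.

**Lemma 1.**

*(a) Suppose $\rho=\int\alpha(y)\Phi(y)\,d\nu(y)$ and $\sigma=\int\beta(y)\Phi(y)\,d\nu(y)$, where $\alpha,\beta\ge0$ and $\Phi(y)\succeq0$. Then*

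$$
R(u)\ge\int\frac{\alpha\beta}{\pi_u\alpha+\bar\pi_u\beta}\operatorname{Tr}(W\Phi)\,d\nu .
$$

*(b) There are at most $d$ vectors $\xi_i$ and numbers $\alpha_i,\beta_i\ge0$ with $\rho=\sum_i\alpha_i\xi_i\xi_i^*$ and $\sigma=\sum_i\beta_i\xi_i\xi_i^*$, such that $p_i:=\alpha_i|W\xi_i|^2$ and $q_i:=\beta_i|W\xi_i|^2$ are probability vectors and, for every $u$,*

$$
R(u)=\sum_i\omega_i(u),\qquad \omega_i(u):=\frac{p_iq_i}{\pi_up_i+\bar\pi_uq_i}. \tag{5}
$$

**Proof.** For $a,b\ge0$, the Cauchy–Schwarz and triangle inequalities give

$$
a\|Z\|_\Phi^2+b\|W-Z\|_\Phi^2\ \ge\ \frac{ab}{a+b}\|W\|_\Phi^2=\frac{ab}{a+b}\operatorname{Tr}(W\Phi). \tag{6}
$$

Taking $a=\alpha(y)/\bar\pi_u$ and $b=\beta(y)/\pi_u$ and integrating proves (a).

For (b), put $S=\rho+\sigma$. On the range of $S$, the matrix $S^{-1/2}\rho S^{-1/2}$ has an orthonormal eigenbasis $(v_i)$ with eigenvalues $\alpha_i\in[0,1]$. Put $\xi_i=S^{1/2}v_i$ and $\beta_i=1-\alpha_i$. This gives the two decompositions. Moreover $\sum_ip_i=\operatorname{Tr}(W\rho)=1$, and likewise $\sum_iq_i=1$.

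Part (a) now gives $R\ge\sum_i\omega_i$. Put $a_i=\alpha_i/\bar\pi_u$ and $b_i=\beta_i/\pi_u$. The $\xi_i$ are linearly independent, so some $Z$ satisfies $\xi_i^*Z=\frac{b_i}{a_i+b_i}\xi_i^*W$ for all $i$. This $Z$ attains equality in (6) for every $\Phi=\xi_i\xi_i^*$, which proves (5). ∎

### 3.2 The Effect of One Sample

For the indices with $p_iq_i>0$ put $\ell_i=\ln(p_i/q_i)$, and call the points $-\ell_i$ the *knots* of the pair. There are at most $d$ knots. Summing over these indices, define

$$
G(u):=\sum_i\omega_i(u)\,\Delta(u+\ell_i).
$$

The next lemma says that one sample lowers the curve by at most $G$. Progress at a prior far from every knot is therefore governed by the tails of $\Delta$. The lemma allows a random restart, which we need in Section 5.

**Lemma 2.** *Let the maps $\Lambda_x$ be admissible, let $\lambda\in[0,1]$, and let $\tau\succeq0$ satisfy $\operatorname{Tr}(W\tau)=1$. The risk curve $R'$ of*

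$$
\rho'=\lambda\tau+(1-\lambda)\mathbb E_P\Lambda_X(\rho),\qquad \sigma'=\lambda\tau+(1-\lambda)\mathbb E_Q\Lambda_X(\sigma)
$$

*satisfies $R'\ge\lambda+(1-\lambda)(R-G)$.*

**Proof.** Both matrices are mixtures of $\tau$ and of the matrices $\Lambda_x(\xi_i\xi_i^*)$. The latter have weights $(1-\lambda)\alpha_ip(x)$ in $\rho'$ and $(1-\lambda)\beta_iq(x)$ in $\sigma'$. Also $\operatorname{Tr}(W\Lambda_x(\xi_i\xi_i^*))=|W\xi_i|^2$. Lemma 1(a) gives

$$
R'(u)\ge\lambda+(1-\lambda)\sum_i\int\frac{p_iq_i\,pq}{\pi_up_ip+\bar\pi_uq_iq}.
$$

When $p_iq_i>0$, the denominator equals $(\pi_up_i+\bar\pi_uq_i)(\pi_{u+\ell_i}p+\bar\pi_{u+\ell_i}q)$. By (1), the $i$th integral is $\omega_i(u)(1-\Delta(u+\ell_i))$. ∎

The choice of squared loss matters. The new $d$-outcome experiment need not be a garbling of the old one together with the sample. If it always were, a classical memory could simulate a quantum memory of the same size.

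## 4 Learners with a Clock

With a clock, the sample complexity is obtained by optimising over a single prior. Define

$$
N:=\inf_{u\in\mathbb R}N(u),\qquad N(u):=\frac{L}{\Delta(u)}\max\left\{1,\frac{L}{d(1+|u|)}\right\}.
$$

**Theorem 3.** *Let $n^*$ be either $n^{\rm qu}$ or $n^{\rm lin}$. For every $d\ge1$,*

$$
n^*\ge c(1-V)N.
$$

*For every $j\ge1$ and $d\ge32j$,*

$$
n^*\le CN\ln_j(1/\delta).
$$

*In particular, $n^*=\Theta(N)$ with universal constants whenever $V\le1/2$ and $d\ge32\log^*(1/\delta)$.*

### 4.1 The Lower Bound

We integrate $\ln(1/R)$ over a range of priors. By (5), the relative change of $R$ in one step is a rational function of $e^u$ of low degree. The following lemma, proved in Appendix A.1, limits the area such a function can collect under an envelope.

**Lemma 4.** *Let $f(u)=F(e^u)$, where $F$ is a quotient of real polynomials of degree at most $D$ and has no positive pole. Let $Y$ be a nonempty set of at most $D$ reals. Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing, and suppose $f(u)\le\psi(\operatorname{dist}(u,Y))$ for all $u$. Then, for every bounded interval $U$,*

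$$
\int_Uf_+\,du\le105\,DK,\qquad K:=\sup_{s\ge0}\ \psi(s)\min\{1+s,\ |U|/D\}.
$$

**Proof (Theorem 3, lower bound).** We may assume $V<1$. Consider a learner with both errors at most $\delta$ at time $n$, and let $R_t$ be its risk curve at time $t$. Then $R_0=1$. Lemma 2 with $\lambda=0$, together with (2), gives $R_t\ge(1-V)R_{t-1}>0$.

Fix $t$. Put $f=1-R_t/R_{t-1}$, and let $Y$ be the set of knots at time $t-1$, which is nonempty because $R_{t-1}>0$. With $\psi(s)=\sup_{|v|\ge s}\Delta(v)$, Lemma 2 gives

$$
f(u)\le\frac{\sum_i\omega_i(u)\Delta(u+\ell_i)}{\sum_i\omega_i(u)}\le\psi(\operatorname{dist}(u,Y)).
$$

Each curve has the form $(1+e^u)\sum_ip_iq_i/(e^up_i+q_i)$, so Lemma 4 applies with $D=2d$. Take $U=[-L/4,L/4]$. Then

$$
K\le\sup_v\ \Delta(v)\min\{1+|v|,\ L/d\}=\frac{L^2}{dN}.
$$

Since $f\le V$, we have $-\ln(1-f)\le f_+/(1-V)$. Hence

$$
\int_U\ln\frac{R_{t-1}}{R_t}\,du\le\frac{210\,L^2}{(1-V)N}.
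$$

On the other hand, (4) and $4\delta\le\sqrt\delta$ give $R_n\le e^{-L/4}$ on $U$. Thus $\int_U\ln(1/R_n)\,du\ge L^2/8$. Summing over $t$ yields $n\ge(1-V)N/1680$. ∎

### 4.2 The Upper Bound

A *hybrid learner* has a classical register with $w$ states and one qubit with real amplitudes, which it may rotate, measure and reset. It is a quantum learner of dimension $2w$.

It is also a linear learner of dimension $3w$. Its state consists of $w$ real symmetric $2\times2$ blocks, and their total trace can serve as the first coordinate. The probability of answering "$Q$" is a linear readout with values in $[0,1]$, so the squared errors are at most the error probabilities. It therefore suffices to construct a hybrid learner.

The next lemma is proved in Appendix A.2.

**Lemma 5.** *Suppose $\max(100,\ln_jL)\le x\le L$. If a hybrid learner with $w$ states and $n$ samples has both errors at most $e^{-x}$, then one with at most $w+2j+3$ states and at most $30nL^2/x^2$ samples has both errors at most $e^{-L}$.*

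**Proof (Theorem 3, upper bound).** Put $a_0=200+\ln_jL$, so that $e^{a_0}\le C\ln_j(1/\delta)$. We first construct a *block test*. It uses only the qubit, reads $b$ samples, and has both errors at most $e^{-a}$, where

$$
a_0\le a\le CL,\qquad \frac{Lb}{a}\max\left\{1,\frac L{da}\right\}\le Ce^{a_0}N. \tag{7}
$$

Choose $v$ with $N(v)\le2N$. Exchanging $P$ and $Q$ if necessary, assume $v\ge0$.

*Case 1: $v\le4a_0$ or $\Delta(v)\le8e^{-v/2}\Delta_0$.* Take $a=a_0$ and $b=\lceil2e^a/\Delta_0\rceil$. Start the qubit at angle $\pi/4$, and rotate it by $\pi z(X_t)/(4b\Delta_0)$ at each sample. By (3), the final angle has mean $0$ under $P$ and mean $\pi/2$ under $Q$. Its variance is at most $2/(b\Delta_0)$ under both. Since $\sin^2y\le y^2$, measuring the qubit gives both errors at most $e^{-a}$.

In this case $\Delta(v)\le2\Delta_0$ and $(1+v)\Delta(v)\le10a\Delta_0$. Hence $(L/\Delta_0)\max\{1,L/(da)\}\le10N(v)$, which gives (7).

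*Case 2: otherwise.* Let $B=\{q>e^{v/2}p\}$. Consider the last integral in (1) at $u=v$. Outside $B$ its denominator is at least $e^{v/2}(p+q)/2$, and on $B$ its integrand is at most $q$. Thus

$$
\Delta(v)\le4e^{-v/2}\Delta_0+Q(B),
$$

and so $Q(B)\ge\Delta(v)/2$.

Take $a=\min\{v/4,\max(L,a_0)\}$ and $b=\lceil a/Q(B)\rceil$. Use the qubit as a flag, and answer "$Q$" if some sample falls in $B$. The error under $Q$ is at most $e^{-a}$. The error under $P$ is at most $bP(B)\le(a+1)e^{-2a}\le e^{-a}$. We have $b/a\le4/\Delta(v)$, and either $a\ge L$ or $1+v\le5a$. This gives (7) again.

*Combining blocks.* Let $k=\min\{\lfloor d/16\rfloor,\lceil2L/a\rceil\}$. Take the majority of $2k-1$ block tests, using a counter with $k+1$ states. Both errors are at most $(4e^{-a})^k\le e^{-ak/2}$.

If $k=\lceil2L/a\rceil$, the errors are at most $\delta$ and we have used at most $CLb/a$ samples. Otherwise $k=\lfloor d/16\rfloor\ge2$, and $x=ak/2$ lies in $[a_0,L]$. Lemma 5 then gives errors at most $\delta$ with at most

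$$
30\cdot2kb\cdot\frac{4L^2}{a^2k^2}\le C\,\frac{Lb}{a}\cdot\frac{L}{da}
$$

samples. In both cases (7) gives the claimed sample size. The number of classical states is at most $k+2j+4\le d/4$, so the dimension is at most $d$ in both models. ∎

## 5 Time-Invariant Learners

Without a clock, the relevant quantity is the information available at extreme priors. Define

$$
J(s):=\int_{|u|\ge s}\Delta(u)\,du .
$$

Integrating (1) shows that $J(0)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)$. Thus $J(s)$ is the Jeffreys divergence with the central priors removed. By (2), $J(s)\le2e^{-s}\chi^2$.

**Theorem 6.** *For every $d\ge1$,*

$$
n^{\rm inv}\ \ge\ \frac{L}{960\,J(L/(8d))}\ \ge\ \frac{L}{1920\,\chi^2}\,\delta^{-1/(8d)}.
$$

*For every $d\ge6$,*

$$
n^{\rm inv}\le\frac{CL}{\Delta_0}\,\delta^{-27/d}.
$$

### 5.1 The Lower Bound

We restart the learner at random times and examine its stationary risk curve. Restarts remove information at every prior, and by Lemma 2 the samples must restore it through $G$.

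**Proof (Theorem 6, lower bound).** Here $W=I$. Suppose a learner has both errors at most $\delta$ at all times $t\ge n$. Define the channels

$$
\Lambda_P=\mathbb E_P\Lambda_X,\qquad \bar\Lambda_P=\frac1n\sum_{t=n}^{2n-1}\Lambda_P^t,
$$

and define $\Lambda_Q$ and $\bar\Lambda_Q$ in the same way.

*Step 1: a one-sided test.* We claim that, after possibly exchanging $P$ and $Q$, there are a state $\tau$ and an operator $0\preceq T'\preceq I$ with

$$
\operatorname{Tr}(T'\Lambda_P^t\tau)\le\delta\quad\text{for all }t\ge0,\qquad \operatorname{Tr}(T'\bar\Lambda_Q\tau)\ge\tfrac12. \tag{8}
$$

If $\operatorname{Tr}(T\bar\Lambda_P\bar\Lambda_Q\Phi_0)\ge1/2$, take $\tau=\Phi_0$ and $T'=\bar\Lambda_P^*(T)$, where the star denotes the adjoint map. Otherwise take $\tau=\bar\Lambda_Q\Phi_0$ and $T'=I-T$, and exchange $P$ and $Q$. In each case the first quantity in (8) is an average of the learner's errors at times at least $n$. The exchange does not alter $J$.

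*Step 2: the stationary curve.* Put $\lambda=1/(2n)$ and

$$
\rho=\sum_{t\ge0}\lambda(1-\lambda)^t\Lambda_P^t\tau,\qquad \sigma=\sum_{t\ge0}\lambda(1-\lambda)^t\Lambda_Q^t\tau .
$$

Then $\rho=\lambda\tau+(1-\lambda)\Lambda_P\rho$, and similarly for $\sigma$. Lemma 2 applies with $R'=R$ and gives

$$
1-R(u)\le2n\,G(u)\qquad\text{for all }u. \tag{9}
$$

*Step 3: the curve is informative over a long range.* Let $\alpha=\operatorname{Tr}(T'\rho)$ and $\beta=\operatorname{Tr}(T'\sigma)$. Since $(1-\lambda)^{2n-1}\ge1/e$, (8) gives $\alpha\le\delta$ and $\beta\ge1/(4e)\ge1/11$.

In the notation of Lemma 1(b), we have $\alpha=\sum_ip_it_i$ and $\beta=\sum_iq_it_i$, where $t_i=\xi_i^*T'\xi_i/|\xi_i|^2\in[0,1]$. Apply the identity (1) to the pair $(p_i),(q_i)$, and then the Cauchy–Schwarz inequality:

$$
1-R(u)\ge\pi_u\bar\pi_u\sum_i\frac{t_i(q_i-p_i)^2}{\pi_up_i+\bar\pi_uq_i}\ge\frac{\pi_u(\beta-\alpha)^2}{e^u\alpha+\beta}.
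$$

For $0\le u\le L/2$ we have $\pi_u\ge1/2$, $\alpha\le0.11\beta$ and $e^u\alpha\le\sqrt\delta\le1.1\beta$. Hence $1-R(u)\ge1/60$ on this interval.

*Step 4: integration.* Put $s=L/(8d)$. Let $U$ be the set of points of $[0,L/2]$ at distance at least $s$ from every knot. There are at most $d$ knots, so $|U|\ge L/4$. Integrating (9) over $U$ and using $\omega_i\le p_i+q_i$ gives

$$
\frac L{240}\le2n\sum_i(p_i+q_i)\int_U\Delta(u+\ell_i)\,du\le4n\,J(s).
$$

This is the first inequality. The second follows from $J(s)\le2e^{-s}\chi^2$. ∎

The proof also covers automata with absorbing accept and reject states, which is the model of Aaronson and Drucker (2011). Suppose such an automaton has errors at most $\delta$ and expected running time at most $n/4$. By Markov's inequality, (8) holds with $\tau=\Phi_0$ and with $T'$ the projection onto the accepting state. The same lower bound therefore applies to the expected running time, up to a constant.

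### 5.2 The Upper Bound

**Proof (Theorem 6, upper bound).** Put

$$
k=\min\{\lfloor(d-2)/4\rfloor,\lceil L\rceil\},\qquad \varepsilon=\tfrac14e^{-L/k},\qquad \theta=\varepsilon^2/16,\qquad \kappa=\theta\Delta_0 .
$$

The learner has a counter in $\{-k,\dots,k\}$ and a qubit, so its dimension is $4k+2\le d$. The counter starts at $0$ and the qubit at angle $0$. The learner stops updating when the counter reaches $\pm k$. It answers "$Q$" if and only if the counter equals $k$.

On reading $x$, it rotates the qubit by $\theta(z(x)+\Delta_0)$. Then, with probability $\kappa$, it ends the current *epoch* by measuring the qubit and resetting it to angle $0$. On outcome $1$ it increments the counter. On outcome $0$ it decrements the counter with probability $\varepsilon/4$. These rules do not depend on time.

*One epoch.* Let $\Theta$ be the angle at the end of an epoch. The length of the epoch is geometric with mean $1/\kappa$ and is independent of the samples. Under $P$ the rotations have mean zero, so (3) gives

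$$
\mathbb E_P\sin^2\Theta\le\mathbb E_P\Theta^2\le2\theta^2\Delta_0/\kappa=\varepsilon^2/8 .
$$

Under $Q$, let $\varphi=\mathbb E_Qe^{2\mathrm i\theta(z+\Delta_0)}$. From $|\sin y-y|\le y^2/2$ and $\mathbb E_Q(z+\Delta_0)^2\le5\Delta_0$ we get $\operatorname{Im}\varphi\ge4\kappa-10\theta\kappa\ge3\kappa$. Hence

$$
\left|\mathbb E_Qe^{2\mathrm i\Theta}\right|=\frac{\kappa|\varphi|}{|1-(1-\kappa)\varphi|}\le\frac1{3(1-\kappa)}\le\frac12,
$$

and so $\mathbb E_Q\sin^2\Theta\ge1/4$. Under either hypothesis, an epoch therefore moves the counter in the correct direction with some probability $g\ge\varepsilon/8$, and in the wrong direction with probability at most $\varepsilon g$.

*The whole run.* Continue the epochs indefinitely, ignoring the stopping rule. Let $S_m$ be the net number of correct moves after $m$ epochs. Its increments are independent and identically distributed. Put $M=\lceil32(k+L+2)/\varepsilon\rceil$ and $n=\lceil2M/\kappa\rceil$. Each of the following events has probability at most $\delta/4$.

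- The walk ever reaches $-k$. By the gambler's ruin formula, this has probability at most $\varepsilon^k$.
- $S_M<k$. Since $\mathbb E\,2^{-S_1}\le1-g/4\le e^{-\varepsilon/32}$, this has probability at most $2^ke^{-M\varepsilon/32}$.
- Fewer than $M$ epochs end within the first $n$ samples. By Chernoff's bound, this has probability at most $e^{-M/4}$.

Outside these events the counter has stopped at the correct end by time $n$, and it stays there. Finally,

$$
n\le\frac{CL}{\varepsilon^3\Delta_0}\le\frac{CL}{\Delta_0}e^{3L/k},
$$

and either $k\ge L$ or $k\ge d/9$. ∎

## 6 Examples

### 6.1 Coins and Gaussian Means

By (2), and by taking $u=0$ in the definition of $N$,

$$
\frac{\max\{L,L^2/d\}}{\chi^2}\le N\le\frac{\max\{L,L^2/d\}}{\Delta_0}. \tag{10}
$$

The optimisation over priors thus matters only when $\chi^2$ is much larger than $\Delta_0$, as happens when a rare outcome has a large likelihood ratio.

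Let $0<\gamma\le1/4$. For coins with heads probabilities $\frac12\pm\gamma$, and for the Gaussians $\mathcal N(\pm\gamma,1)$, both $\Delta_0$ and $\chi^2$ are $\Theta(\gamma^2)$, and $V\le1/2$.

**Corollary 7.** *For these pairs and $d\ge6$,*

$$
\frac{cL}{\gamma^2}\,\delta^{-1/(8d)}\le n^{\rm inv}\le\frac{CL}{\gamma^2}\,\delta^{-27/d}.
$$

*For $d\ge32\log^*(1/\delta)$, both $n^{\rm qu}$ and $n^{\rm lin}$ are $\Theta\big(\gamma^{-2}(L+L^2/d)\big)$. All the lower bounds hold for every $d$.*

The quantum lower bounds extend to any task whose answer identifies the coin, since the outcomes of the final measurement can be merged. Two such tasks are estimating a mean to within less than $\gamma$, and choosing between two classifiers with excess risk less than $2\gamma$.

### 6.2 Quantum Samples

Suppose the samples are copies of one of two quantum states, and each update is a channel acting jointly on the memory and the sample. For two pure states, one qubit of memory attains the optimal error (Blume-Kohout, Croke and Zwolak, 2013). For states of full rank no bounded memory comes close.

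**Corollary 8.** *For any two distinct full-rank states in finite dimension there is a constant $A$ such that, after $n\ge1$ copies, every learner with memory of dimension $d$ has an error of at least $\exp(-A\sqrt{dn})$.*

**Proof.** By Lemma 1(b) with $W=I$, the two states are mixtures of the same pure states, with weights $(p_i)$ and $(q_i)$. In the construction given there, full rank forces $0<\alpha_i<1$, so all the weights are positive. Preparing the $i$th pure state on reading $i$ turns the learner into one for the classical pair $(p_i),(q_i)$. This pair has $V<1$ and $\chi^2<\infty$. Now apply Theorem 3 and (10), enlarging $A$ to cover errors above $1/100$. ∎

## 7 Conclusions

A memory of dimension $d$ has a risk curve with at most $d$ knots, and the progress one sample can make at a given prior is limited by the distance to those knots. Summing this progress over time gives the tradeoff for learners with a clock. Balancing it against random restarts gives the tradeoff for time-invariant learners. Table 1 collects the consequences for the coin problem.

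| Memory | Sample complexity |
|---|---|
| Classical, time-invariant | Infinite unless $d=\Omega(L/\gamma)$ (Hellman and Cover, 1970) |
| Quantum, time-invariant, $d\ge6$ | $\gamma^{-2}L\,\delta^{-\Theta(1/d)}$ |
| Quantum or linear, with a clock, $d\ge32\log^*(1/\delta)$ | $\gamma^{-2}(L+L^2/d)$ |
| Unrestricted | $\gamma^{-2}L$ |

*Table 1: The coin problem with bias $\gamma$ and error $\delta=e^{-L}$, up to constant factors.*

Some finer questions remain. We have not found the constant in the exponent of Theorem 6, and its two bounds need not be of the same form when $\chi^2$ is much larger than $\Delta_0$. In Theorem 3 an iterated logarithm separates the bounds when $32\le d<32\log^*(1/\delta)$, and for $d<32$ we have no matching upper bound.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

If $|U|\le D$, then $\int_Uf_+\le|U|\psi(0)\le DK$. So assume $|U|>D$, which gives $\psi(0)\le K$. We may also assume $F\ne0$.

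Write $F(t)=bt^m\prod_i(t-\zeta_i)^{\pm1}$, with $m$ an integer and with at most $2D$ nonzero complex numbers $\zeta_i$. Put $y_i=\ln|\zeta_i|$. By the triangle inequality,

$$
\Big|\ln|e^u-\zeta_i|-\max(u,y_i)\Big|\le-\ln\left(1-e^{-|u-y_i|}\right).
$$

The right side has integral $2\sum_{r\ge1}r^{-2}<4$ over $\mathbb R$. Hence there is a piecewise linear function $g$, with integer slopes and with breakpoints among the $y_i$, such that $\int_{\mathbb R}\big|\ln|f|-g\big|\,du\le8D$.

The set $E$ on which $\big|\ln|f|-g\big|>1$ has measure at most $8D$. It contributes at most $8D\psi(0)\le8DK$ to $\int_Uf_+$.

Cut $U$ at the points $y_i$ and at the points of $Y$. This gives at most $4D$ intervals. Fix one of them, and let $B$ be the set of its points outside $E$ at which $f>0$. On $B$ we have $e^{g-1}\le f\le e^{g+1}$.

Suppose $g$ has nonzero slope on the interval. The slope is at least $1$ in absolute value, and $e^g\le e\psi(0)$ on $B$. Therefore $\int_Be^g\le e\psi(0)$, and so $\int_Bf\le e^2K$.

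Suppose instead that $g$ is constant on the interval and $|B|>0$. Then $B$ contains a point $u_0$ at distance at least $|B|/3$ from both endpoints of the interval, and hence from $Y$. On $B$ we have $f\le e^2f(u_0)\le e^2\psi(|B|/3)$. By the definition of $K$,

$$
\int_Bf\le\frac{e^2K|B|}{\min\{1+|B|/3,\ |U|/D\}}\le e^2K\left(3+\frac{D|B|}{|U|}\right).
$$

The last bound covers both cases. The sets $B$ have total measure at most $|U|$, so $\int_Uf_+\le(8+13e^2)DK\le105DK$. ∎

### A.2 Proof of Lemma 5

Say that a learner has *exponents* $(a,b)$ if its two errors, in some order, are at most $e^{-a}$ and $e^{-b}$. Run $r$ copies of it in sequence, and give a chosen answer only if every copy gives that answer. By independence and the union bound, the new exponents are $(ra,b-\ln r)$. The choice of answer determines which exponent is multiplied.

This multiplies the sample size by $r$. It needs just one extra classical state, which is absorbing and is entered when a copy gives the other answer. The clock counts the copies.

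Put $M=2L$ and start from $(a,b)=(x,x)$. We maintain $2\le a\le b\le M$ and $b\ge100$. Let $r=\lfloor e^{\sqrt b}\rfloor$. While $ra\le M$, perform a *round*: use $r$ copies to replace $(a,b)$ by $(b-\sqrt b,\ ra)$, and recompute $r$.

Each round raises $b$ to at least $e^{\sqrt b}\ge4b$. Two rounds raise it to at least $e^b$, because $e^{\sqrt b/2}\ge b$ for $b\ge100$. Since $x\ge\ln_jL$ and $e^L>M$, there are at most $2j+1$ rounds.

Each round multiplies the ratio of $ab$ to the sample size by $1-b^{-1/2}$. The successive values of $b^{-1/2}$ sum to at most $1/5$. When the rounds stop, the sample size is therefore at most $\frac54\,n\,ab/x^2$.

At that point $\lceil M/a\rceil\le r$, so $\lceil M/a\rceil$ copies give exponents $(M,b/2)$. Taking $\lceil2M/b\rceil\le M$ copies of the resulting learner gives exponents $(M-\ln M,M)$, both of which are at least $L$. These two steps add two states and multiply the sample size by at most $(2M/a)(3M/b)$. The final sample size is at most $30nL^2/x^2$. ∎
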